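# The Worst-Case Complexity of the EM Algorithm and Its Accelerations for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Key words:** computational complexity, EM algorithm and variants, Gaussian mixture, local search, momentum

**Abstract.** Momentum and quasi-Newton modifications can improve the local convergence rate of the EM algorithm. We ask whether any modification can make it converge in polynomial time. Given a sample, a starting point and a tolerance $\varepsilon$ written in binary, the task is to find a point that is at least as likely as the start and that one EM step moves by at most $\varepsilon$. We prove that this task is PLS-complete for two Gaussians with equal weights, identity covariances and opposite means, in unbounded dimension. We then treat mixtures in dimension 24 with an unbounded number of components and all weights, means and covariances unknown. There it is PSPACE-hard to locate such a point, even to constant accuracy, in the connected part of the upper level set of the likelihood that contains the start. This applies to the limit points of EM and of its variant VEM. In both models there are samples on which every path from the start to such a point, within that set, is exponentially long. These are worst-case results, and the hard instances have exponentially small $\varepsilon$.

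## 1. Introduction

The Expectation-Maximization (EM) algorithm [3] is the usual way to fit a Gaussian mixture. It never decreases the likelihood, but it is often slow, and many modifications have been designed to speed it up [10, 13, 17].

Xu and Jordan [21] expressed the iteration as a preconditioned gradient step. Xu [20] showed that EM has the same local rate as a variant, VEM, which updates the covariances around the old means. He also analyzed the Momentum EM algorithm (MEM), and proposed two routes to further speed: adapting the amount of momentum, and multiplying the EM step by a quasi-Newton matrix. These analyses concern the final approach to a fixed point. They do not tell us whether some modification reaches a fixed point quickly on every sample.

Several related facts are known. With infinitely many samples from a symmetric mixture of two Gaussians, EM converges globally and quickly [2, 19]. Balanov and Bendory [1] show that EM can take time exponential in the squared separation to leave a saddle point, which is a statement about one algorithm. Global likelihood maximization is NP-hard [16], but EM does not promise a global maximum. For hard clustering, the $k$-means method can take exponential time [18], its output is PSPACE-hard to compute [14], and local search by single reassignments is PLS-complete [9]. For general smooth objectives, finding a stationary point is complete for PPAD $\cap$ PLS on a box [4] and for PLS without constraints [6].

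This paper determines the complexity of the task that EM performs in the simplest Gaussian mixture. The task is complete for PLS, the class of polynomial local search problems [8]. A polynomial-time acceleration of EM, of any kind, would therefore solve every problem in that class. For the model with all parameters unknown, we prove PSPACE-hardness for methods that stay on the hill of the likelihood where they start. In both models we also prove an unconditional exponential lower bound for methods that move along line segments within that hill. To our knowledge, these are the first such results for EM fixed points of Gaussian mixtures.

## 2. Complexity of Reaching a Fixed Point of EM and VEM

For samples $x^{(1)},\dots,x^{(N)}\in\mathbb R^d$, let

$$P(x|\Theta)=\sum_{j=1}^K\alpha_jP(x|m_j,\Sigma_j),\qquad l(\Theta)=\sum_{t=1}^N\log P(x^{(t)}|\Theta),$$

where $P(x|m,\Sigma)$ is the Gaussian density. The posterior probabilities are $h_j(t)=\alpha_jP(x^{(t)}|m_j,\Sigma_j)/P(x^{(t)}|\Theta)$.

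In the **full model** all parameters are unknown, and the samples are assumed not to lie in a hyperplane. The EM map $M$ is

$$\alpha_j^+=\frac{\sum_th_j(t)}N,\quad m_j^+=\frac{\sum_th_j(t)x^{(t)}}{\sum_th_j(t)},\quad \Sigma_j^+=\frac{\sum_th_j(t)(x^{(t)}-m_j^+)(x^{(t)}-m_j^+)^T}{\sum_th_j(t)}.\tag{1}$$

VEM replaces $\Sigma_j^+$ by $\Sigma_j^++\Delta_j\Delta_j^T$, where $\Delta_j=m_j^+-m_j$.

In the **symmetric model** the density is $\frac12P(x|\theta,I)+\frac12P(x|-\theta,I)$, and $M(\theta)=\frac1N\sum_tx^{(t)}\tanh(\theta^Tx^{(t)})$. Convexity of $\log\cosh$ gives

$$l(\theta')-l(\theta)\ge\tfrac N2\left(\|M(\theta)-\theta\|^2-\|M(\theta)-\theta'\|^2\right).\tag{2}$$

An *instance* consists of the samples, a start $\Theta^{(0)}$ and a tolerance $0<\varepsilon\le1$, all rational and written in binary. A *solution* is a point with

$$\|M(\Theta)-\Theta\|\le\varepsilon,\qquad l(\Theta)\ge l(\Theta^{(0)}).\tag{3}$$

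The second condition is guaranteed by EM. Without it the problem would be trivial, since there is always a fixed point with identical components. Using VEM in (3) changes the tolerance by at most a factor of two, which the proofs allow for.

The *hill* is the connected component of $\{l\ge l(\Theta^{(0)})\}$ that contains $\Theta^{(0)}$. The whole segment of every EM or VEM step lies in the hill. In the symmetric model this follows from (2).

In the full model it suffices to check that the expected complete log likelihood does not fall below its initial value along the segment. Its weight part is concave. Each component contributes a negative multiple of

$$\log|\Sigma_\lambda|+\operatorname{tr}(\Sigma_\lambda^{-1}\Sigma^+)+(1-\lambda)^2\Delta^T\Sigma_\lambda^{-1}\Delta,\qquad0\le\lambda\le1 .$$

By simultaneous diagonalization, $\log|\Sigma|+\operatorname{tr}(\Sigma^{-1}W)$ decreases as $\Sigma$ moves straight towards $W\succ0$. For EM, take $W=\Sigma^+$ and use $\Sigma_\lambda\succeq(1-\lambda)\Sigma_0$. For VEM, take $W=\Sigma^++\Delta\Delta^T$ and use $(1-\lambda)^2\le1$.

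The likelihood gain of a step is continuous, and it is positive except at fixed points. So when the hill is compact, both algorithms have limit points, and each limit point is an exact fixed point on the hill.

The hardness below does not come from having to print many digits. Let $c_0>0$ be a sufficiently small absolute constant. A *rough description* of $\Theta$ gives, to within $c_0$, all posterior probabilities in the symmetric model, or all covariance entries in the full model.

**Theorem 1.** *In the symmetric model, with $d$ part of the input, finding a solution is PLS-complete. Finding a rough description of a solution is already PLS-hard.*

**Theorem 2.** *Consider the full model with $d=24$ and $K$ part of the input, or the symmetric model with $d$ part of the input. On instances with a compact hill, it is PSPACE-hard to find a rough description of a solution on the hill. In particular, it is PSPACE-hard to find a rough description of a limit point of EM or, in the full model, of VEM.*

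The instances that we construct have coordinates of size at most $N$, with at most $N$ binary digits, and $\varepsilon\ge2^{-N}$. Their likelihood is extremely flat along the hill. A very small tolerance is unavoidable in Theorem 1: by (2), EM itself finds a solution within $(\max_t\|x^{(t)}\|^2+\|\theta^{(0)}\|^2)/\varepsilon^2$ steps.

## 3. Limits of Momentum and Quasi-Newton Acceleration

MEM and both proposals of [20] have the form

$$\Theta^{(k+1)}=\Theta^{(k)}+\eta_kQ_k\left(M(\Theta^{(k)})-\Theta^{(k)}\right),\tag{4}$$

with $Q_k=I$ for MEM. By Theorem 1, unless every PLS problem is solvable in polynomial time, no choice of $\eta_k$ and $Q_k$ solves the symmetric model in time polynomial in the data size and $\log(1/\varepsilon)$. This holds even for methods that use the exact Hessian, accept losses of likelihood along the way, or restart.

For methods that remain on the hill, no complexity assumption is needed.

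**Theorem 3.** *There is a constant $c>0$ such that each model of Theorem 2 has instances, with $N$ arbitrarily large, with the following properties.*

*(1) The hill is compact and has diameter at most $N$.*

*(2) Every continuous path in the hill from $\Theta^{(0)}$ to a solution has Euclidean length at least $2^{N^c}$.*

*(3) Any iteration whose steps are line segments in the hill needs at least $2^{N^c}/N$ steps to reach a solution.*

Part (3) covers EM and VEM. It also covers (4) with arbitrary $\eta_k$ and $Q_k$, provided that the likelihood along each step stays at or above $l(\Theta^{(0)})$. An exact line search to the first local maximum along an ascent direction is one example. Part (2) shows that curved steps of polynomial length within the hill do not help either.

## 4. The Proof of Theorems

The main idea is that a mixture fitted to a rotationally symmetric cluster can break the symmetry, leaving an angle that is free to turn. A polynomial number of samples reproduces the symmetry with exponentially small error. Slightly displacing some samples then imposes a prescribed function on the angles.

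We first construct a hard function of angles. Encoding a circuit by penalty terms follows an idea used in [5], and long winding valleys appear in Nesterov's example [7].

We start from weighted Max-Cut on $n$ vertices, with nonnegative integer weights and an initial cut $u^0\in\{0,1\}^n$. Let $s$ be the size of this input. The *flip algorithm* repeatedly moves the lowest-numbered vertex whose move increases the cut. We use three known results [11, 12, 15], the last two of which hold for every pivoting rule.

- **(F1)** Finding a cut that no single move improves is PLS-complete.
- **(F2)** Computing the cut at which the flip algorithm stops is PSPACE-hard.
- **(F3)** For some $c'>0$, there are inputs with $s$ arbitrarily large on which it makes at least $2^{s^{c'}}$ moves.

### 4.1. From cuts to a function on the cube

Let $V(y)=\sum_{i<j}w_{ij}(y_i+y_j-2y_iy_j)$ on $[0,1]^n$. Let $\mathcal F$ consist of all vertices of this cube and all edges along which the flip algorithm can move. Then $\mathcal F$ is a forest. Each of its trees has exactly one *sink*, which is a locally optimal cut. Distances in the cube are taken in the maximum norm.

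A Boolean circuit of polynomial size outputs 1 if the edge through $u$ in direction $j$ is not in $\mathcal F$, and 0 otherwise, without reading $u_j$. Replace NOT by $1-a$ and AND by multiplication. This gives a polynomial $\sigma_j:[0,1]^n\to[0,1]$ that does not depend on $y_j$.

Choose an integer $\Lambda=2^{\mathrm{poly}(s)}\ge\max(n,10)$ such that $0\le V\le\Lambda-2$ and all of $V,\partial_jV,\sigma_j$ are $\Lambda$-Lipschitz. Put

$$A=100\Lambda^2,\quad B=400\Lambda^3,\quad\tau=10^{-4}\Lambda^{-4},\quad\beta_j=y_j(1-y_j).$$

Let $R$ be the least power of two with $R\ge\tau^{-2}$, and define

$$\Phi(y)=V(y)-A\sum_j\beta_j\sigma_j-B\sum_{i<j}\beta_i\beta_j-\Lambda\sum_j(1-4\beta_j)^R,\qquad Z=\{\Phi\ge-1\}.$$

Let $y^0$ be the point of the cube that differs from $u^0$ by $\tau$ in each coordinate. Substitution gives $\Phi(y^0)\ge-\frac12$.

**Lemma 1.** *Every $y\in Z$ is within $1/10$ of $\mathcal F$ and has $\beta_j\ge1/(4R\Lambda)$ for all $j$. If also $\|\nabla\Phi(y)\|_\infty\le\frac14$, then $y$ is within $1/10$ of a sink.*

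*Proof.* On $Z$ each of the three penalties is at most $\Lambda-1$. The last one and Bernoulli's inequality give the bound on $\beta_j$.

Let $u$ be a vertex nearest to $y$, put $t_j=|y_j-u_j|$, and let $t_k$ be the largest of these. Note that $t_j/2\le\beta_j\le t_j$. For $j\ne k$ we have $\beta_j^2\le\Lambda/B$, so $t_j\le1/(10\Lambda)$. If the edge through $u$ in direction $k$ is not in $\mathcal F$, then $\sigma_k(y)\ge\frac12$, and the first penalty gives $t_k\le1/(25\Lambda)$. In either case $y$ is within $1/10$ of $\mathcal F$.

Write $D_j=\partial/\partial t_j$. Then

$$D_j\Phi=D_jV-A\sum_{i\ne j}\beta_iD_j\sigma_i-(1-2t_j)\Big(A\sigma_j+B\sum_{i\ne j}\beta_i\Big)+\pi_j,$$

where $\pi_j=4\Lambda R(1-2t_j)(1-4\beta_j)^{R-1}\ge0$. Call $j$ *free* if $t_j>\tau$. In that case $\pi_j\le1/20$. If $j$ is free and $t_j\le\frac14$, then

$$D_j\Phi\le D_jV-\tfrac A2\sigma_j-\tfrac B4\sum_{i\ne j}\beta_i+\tfrac1{20}.\tag{5}$$

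If the edge through $u$ in direction $j$ is in $\mathcal F$ and no $i\neq j$ is free, then

$$|D_j\Phi(y)-D_jV(u)-\pi_j|\le1000\Lambda^4\tau=\tfrac1{10}.\tag{6}$$

On such an edge $D_jV(u)$ is a nonzero integer.

Now assume $\|\nabla\Phi\|_\infty\le\frac14$, and suppose that $t_k\ge1/(20\Lambda)$. Then the edge in direction $k$ is in $\mathcal F$. By (5), no $j\ne k$ is free. So (6) gives $|D_k\Phi|>\frac14$, a contradiction.

Hence all $t_j<1/(20\Lambda)$, and $D_jV,\sigma_j$ are within $1/20$ of their values at $u$. If the flip algorithm does not leave $u$ in direction $j$, then either $\sigma_j(u)=1$ or $D_jV(u)\le-1$. In both cases (5) shows that $j$ is not free. If the algorithm did leave $u$ in some direction $j$, then (6) would give $D_j\Phi\ge9/10$. Thus $u$ is a sink. ∎

### 4.2. From the cube to a torus

Let $\mathcal N=\{(2k,2k'):k,k'\in\mathbb Z,\ |k|,|k'|\le4\}\setminus\{0\}$.

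**Lemma 2.** *In polynomial time one can construct a graph on $q\ge n$ vertices with edge set $E$ and maximum degree at most 3, a number $\delta=2^{-\mathrm{poly}(s)}$, and a function*

$$f(\omega)=\mathrm{const}+\sum_{e=\{i,j\}\in E}f_e(\omega_i,\omega_j),$$

*where each $f_e$ is a real trigonometric polynomial with frequencies in $\mathcal N$. With $y(\omega)=(\cos^2\omega_1,\dots,\cos^2\omega_n)$, the following hold.*

*(1) If $f(\omega)\ge-\frac34$, then $y(\omega)\in Z$.*

*(2) If also $\|\nabla f(\omega)\|\le\delta$, then $y(\omega)$ is within $1/10$ of a sink.*

*(3) There is a point $\omega^0$ with $y(\omega^0)=y^0$ and $f(\omega^0)\ge-\frac12$. It can be computed in time polynomial in $s$ and the number of digits required.*

*Proof.* For a suitable $W=2^{\mathrm{poly}(s)}$, the function $\Phi/W$ is computed by an arithmetic circuit of polynomial size, all of whose gate values lie in $[-1,1]$ on the cube. The power $R$ is obtained by repeated squaring. Since $aa'=(\frac{a+a'}2)^2-(\frac{a-a'}2)^2$, we need only squaring gates and affine gates with at most two inputs.

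Take the inputs and the gate outputs as vertices, and join those that occur in a common gate. Distribute each value through a binary tree of copy gates, and insert copy gates before and after each two-input gate. The degree is then at most 3.

Represent the inputs by $y_j=\cos^2\omega_j$ and the gate outputs by $z_g=2\cos2\omega_g$. Let $r_g$ be $z_g$ minus the value that gate $g$ computes from its immediate inputs. Put

$$f=Wz_{\rm out}-\Gamma\sum_gr_g^2 .$$

Expanding the squares gives the stated form. The exact gate values at $y^0$ give (3).

The change of variables $(y,z)\mapsto(y,r)$ is triangular, and $Wz_{\rm out}(y,0)=\Phi(y)$. By induction over the gates, there is $H=2^{\mathrm{poly}(s)}$, independent of $\Gamma$, with the following property. For $\|r\|\le1/H$, all $|z_g|\le\frac32$, and the first and second derivatives of $z(y,r)$ have norm at most $H$.

If $f\ge-\frac34$, then $\|r\|^2\le(2W+1)/\Gamma$. Choose $\Gamma=2^{\mathrm{poly}(s)}$ so that this forces $WH\|r\|\le\frac18$. Then $\Phi(y)\ge f-\frac18$, which proves (1).

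At such a point $|dz_g/d\omega_g|\ge1$, and Lemma 1 gives $|dy_j/d\omega_j|\ge(R\Lambda)^{-1/2}$. The gradient of $f$ in $y$ at fixed $r$ therefore has norm at most $(1+H)\sqrt{R\Lambda}\,\|\nabla_\omega f\|$. This gradient equals $W\nabla_yz_{\rm out}(y,r)$, which is within $\frac18$ of $\nabla\Phi(y)$. A small enough $\delta$ and Lemma 1 give (2). ∎

### 4.3. A two-component fit that can turn freely

For the full model we need a symmetric cluster with a fit that breaks the symmetry and is stable in every other direction. Write an unnormalized Gaussian on $\mathbb R^2$ as $p_k=e^{P_k}$, where $P_k$ is a quadratic polynomial in $v=(v_1,v_2)$. For $p=p_1+p_2$, put

$$\ell_\mu(P_1,P_2)=\int\log p\,d\mu-\int p\,dv .$$

Let $v(\vartheta)=(\cos\vartheta,\sin\vartheta)$.

**Lemma 3.** *There are an equal-weight mixture $\mu$ of uniform distributions on finitely many centered circles with rational radii, and a stationary point $(P_1^*,P_2^*)$ of $\ell_\mu$, such that:*

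*(1) the quadratic part of $P_2^*$ is diagonal, with a strictly larger coefficient on $v_1^2$ than on $v_2^2$;*

*(2) the Hessian is negative definite on the directions $(Q_1,Q_2)$ in which $Q_2$ has no $v_1v_2$ term;*

*(3) the function $\log[p^*(v(\vartheta_1))+p^*(v(\vartheta_2))]$ has a nonzero Fourier coefficient at every frequency in $\mathcal N$.*

*Proof.* We first let $\mu$ be a radial density. The first and second derivatives of $\ell_\mu$ in the direction $(Q_1,Q_2)$ are

$$\sum_k\int p_kQ_k\Big(\frac\mu p-1\Big),\qquad\sum_k\int p_kQ_k^2\Big(\frac\mu p-1\Big)-\int\Big(\frac{p_1Q_1+p_2Q_2}p\Big)^2\mu .\tag{7}$$

Let $\varphi$ be the standard normal density, and let $\psi$ be the centered normal density with covariance $\Sigma_\psi=\operatorname{diag}(\frac12,\frac13)$. For small $a>0$ and a bounded radial function $g$, set

$$p_1=(1-a)P\Big(v\,\Big|\,0,\frac{I-a\Sigma_\psi}{1-a}\Big),\quad p_2=a\psi,\quad\mu=(1+ag)\varphi,\quad r_a=\frac{\mu/p-1}a .$$

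Then $p$ has mass 1, mean 0 and covariance $I$. The ratio $\varphi/p$ is bounded, and $|\log(p/\varphi)|=O(a(1+\|v\|^2))$. Hence $r_a=O(1+\|v\|^2)$ uniformly in $a$. As $a\to0$, it converges to $r_0=g-\zeta$, where

$$\zeta=\psi/\varphi+\tfrac14v_1^2+\tfrac13v_2^2+\mathrm{const}.$$

Put $J=\int\zeta\psi\,(v_1^2-v_2^2-v_1^2v_2^2)$. We impose seven linear equations on $g$:

$$\int g\varphi=\int\|v\|^2g\varphi=0,\quad\int\psi r_a=\int v_k^2\psi r_a=0,\quad\int v_k^4\psi r_a=-|J|\quad(k=1,2).\tag{8}$$

At $a=0$, evaluate their linear parts on $g=e^{-t\|v\|^2/2}$. Up to constant factors, the results are $(1+t)^{-1}$, $(1+t)^{-2}$, and $[(2+t)(3+t)]^{-1/2}$ times each of

$$1,\quad(2+t)^{-1},\quad(3+t)^{-1},\quad(2+t)^{-2},\quad(3+t)^{-2}.$$

These seven functions of $t>0$ are linearly independent. So (8) has a solution in the span of seven fixed functions $e^{-t\|v\|^2/2}$, depending continuously on small $a\ge0$. For small $a$, the resulting $\mu$ is a probability density.

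By (8) and parity, the first derivative in (7) vanishes in the directions $(0,Q)$. In the directions $(Q,Q)$ it equals $\int Q(\mu-p)=0$. The point is therefore stationary.

The second derivative in the direction $(aQ_1,Q_2)$, divided by $a^2$, tends to

$$\int\psi r_0Q_2^2-\int(Q_1+Q_2\psi/\varphi)^2\varphi .\tag{9}$$

The angular derivative of $v_1v_2\psi$ is $(v_1^2-v_2^2-v_1^2v_2^2)\psi$, which integrates to zero against the radial function $g$. With (8), this gives $\int v_1^2v_2^2\psi r_0=J$.

If $Q_2=a_1v_1^2+a_2v_2^2+\text{affine}$, the first integral in (9) is thus $-|J|(a_1^2+a_2^2)+2Ja_1a_2\le0$. The second integral is positive unless $Q_1=Q_2=0$. This proves (2) for small $a$.

On the unit circle,

$$\zeta=\sqrt6\,e^{-3/4}e^{(\cos2\vartheta)/4}-\tfrac1{24}\cos2\vartheta+\mathrm{const}.$$

Its Fourier coefficients $\hat\zeta_{2k}$, $k\ne0$, are all positive. For $k=\pm1$ they exceed $\frac18-\frac1{48}$. For $k,k'\ne0$, the function in (3) has coefficient $a\hat\zeta_{2k}/2+O(a^2)$ at $(2k,0)$ and $(0,2k)$. At $(2k,2k')$ it has coefficient $-a^2\hat\zeta_{2k}\hat\zeta_{2k'}/4+O(a^3)$. We fix $a$ small enough for (2) and (3).

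Finally, approximate the radial law of $\mu$ weakly by equal-weight laws on finitely many rational radii, with bounded sixth moments. The derivatives of $\log p$ of order at most two are $O(1+\|v\|^4)$, so $\ell_\mu$ is approximated locally in $C^2$. The nondegenerate maximum on the subspace in (2) persists, and so do (1) and (3). It is stationary in the remaining direction too, since rotation preserves $\ell_\mu$ and, by (1), is transverse to that subspace. ∎

The objects in Lemma 3 are fixed once and do not depend on the Max-Cut input.

### 4.4. Ideal data

Let $b$ be a large integer, and put

$$\gamma=2^{-b},\qquad D=q^2b,\qquad\kappa=D^{-8},\qquad S=q+\kappa|E| .$$

Below, $c$ denotes positive absolute constants, and $G$ denotes quantities bounded by $2^{\mathrm{poly}(s)}\mathrm{poly}(b)$, with polynomials that do not depend on $b$. We take $b$ to be a sufficiently large polynomial in $s$. This makes each of the finitely many quantities $G\sqrt\gamma$ that occur much smaller than $\delta$ and $D^{-6}$.

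Each vertex $i$ of the graph in Lemma 2 gets a *cluster* of mass 1 and a block $\Theta_i$ of parameters. Each edge $e=\{i,j\}$ gets a *link* of mass $\kappa$, spread uniformly over a torus $x_e(\vartheta)$, $\vartheta=(\vartheta_1,\vartheta_2)$. With $\langle\cdot\rangle$ denoting the average over angles, the ideal likelihood will be

$$L_0(\Theta)=\sum_i\ell_i(\Theta_i)+\kappa\sum_e\langle F_e(\cdot\,;\Theta)\rangle .\tag{10}$$

**Symmetric model.** Let $\mathbb R^d$ be a product of $q$ planes. Measure the samples in units of $2\sqrt S$, and put $\Theta=2\sqrt S\,\theta$. Cluster $i$ is the unit circle in plane $i$, so

$$\ell_i(\Theta_i)=\lambda(\|\Theta_i\|),\qquad\lambda(r)=\langle\log\cosh(r\cos\vartheta)\rangle-r^2/8 .$$

The function $\lambda'(r)/r$ decreases from $\frac14$ to $-\frac14$ with negative derivative. So $\lambda$ has a unique maximizer $r^*>0$, with $\lambda(r^*)>0$ and $\lambda''(r^*)<0$, and $\lambda(r)\le\lambda(r^*)-c(r-r^*)^2$ for all $r\ge0$. The base point is $\Theta_i^*=(r^*,0)$.

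The point $x_e(\vartheta)$ equals $\rho v(\vartheta_1)$ in plane $i$, $\rho v(\vartheta_2)$ in plane $j$, and zero elsewhere. Put $F_e=\log\cosh(\Theta^Tx_e(\vartheta))$. All Taylor coefficients of $\log\cosh$ of positive even order are nonzero. Hence, as $\rho\to0$, the Fourier coefficient of $F_e(\cdot\,;\Theta^*)$ at $\nu\in\mathcal N$ is asymptotic to a nonzero multiple of $\rho^{|\nu_1|+|\nu_2|}$. Fix a rational $\rho<1$ for which none of them vanishes.

Let $g_\omega$ rotate each $\Theta_i$ by $\omega_i$. Let $\omega_i(\Theta)$ be the direction of $\Theta_i$ modulo $\pi$.

**Full model.** Let $\mathbb R^{24}$ be a product of ten *colour planes* and a *position space* $\mathbb R^4$, regarded as two more planes. Since the degree is at most 3, a greedy colouring with ten colours gives different colours to any two vertices at distance at most two. The *own plane* of a vertex is the plane of its colour.

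In the position space put $o(t)=(\cos t,\sin t,\cos2t,\sin2t)$, $t_i=2\pi i/q$ and $o_i=D\,o(t_i)$. For $e=\{i,j\}$, define $o_e$ by the identity

$$o_e^To(t)=\mathrm{const}-D\,(1-\cos(t-t_i))(1-\cos(t-t_j)).$$

Then $\|o_e\|=O(D)$. The squared distance $\|o_e-o_k\|^2$ is the same for $k=i$ and $k=j$, and it is larger by at least $cD^2/q^4=cb^2$ for every other $k$. Distinct centers $o_i,o_k$ are also at squared distance at least $cb^2$.

Let $\chi$ be the planar law with half its mass at the origin and half spread uniformly on the circle of radius 2. Its moments up to degree four are those of the standard normal law. Cluster $i$ has the law $\mu_i$: the product of $\mu$ in its own plane with $\chi$ in the other eleven planes, translated by $o_i$. The point $x_e(\vartheta)$ has position $o_e$, equals $v(\vartheta_1)$ and $v(\vartheta_2)$ in the own planes of $i$ and $j$, and is zero elsewhere.

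There are $K=2q$ components. The block $\Theta_i=(P_{i1},P_{i2})$ consists of two quadratic polynomials, measured in the $L^2$ norm of the Gaussian law with mean $o_i$ and covariance $I$. Now write $p_i=e^{P_{i1}}+e^{P_{i2}}$, and put

$$\ell_i=\int\log p_i\,d\mu_i-\int p_i,\qquad F_e=\log(p_i+p_j)(x_e(\vartheta)).$$

We identify a mixture with $S$ times its density. Mixtures then form the hypersurface $\sum_i\int p_i=S$.

The base point $\Theta_i^*$ is the pair of Lemma 3 in the own plane, times a standard normal density centered at $o_i$ in the other coordinates. On the link, $F_e(\cdot\,;\Theta^*)$ is then the function in Lemma 3(3) plus a constant.

Expand a direction $(Q_1,Q_2)$ in orthonormal Hermite polynomials of the other 22 coordinates. The moments of $\chi$ show that $\Theta^*_i$ is stationary for $\ell_i$, and that its Hessian is a sum of planar Hessians, one for each Hermite polynomial. The coefficients of the nonconstant Hermite polynomials are affine in $v$. So the conclusion of Lemma 3(2) holds for $\ell_i$ as well.

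Let $g_\omega$ act on the block $\Theta_i$ by rotating the own plane of $j$ through $\omega_j$, for $j=i$ and for every neighbour $j$ of $i$. These planes are distinct. Restrict the quadratic part of $P_{i2}$ to the own plane of $i$, and let $\omega_i(\Theta)$ be the direction, modulo $\pi$, of the eigenvector with the larger eigenvalue.

**Common properties.** In both models $g_\omega$ is a group of linear isometries, and

$$\ell_i((g_\omega\Theta)_i)=\ell_i(\Theta_i),\quad F_e(\vartheta;g_\omega\Theta)=F_e(\vartheta-(\omega_i,\omega_j);\Theta),\quad\omega(g_\omega\Theta)=\omega(\Theta)+\omega.\tag{11}$$

In the full model the middle identity holds because the link is zero in all colour planes except two. It follows that $L_0$ is invariant. Near $\Theta^*$, the set $\{\omega(\Theta)=0\}$ is part of a linear subspace, which we call the *slice*.

**Lemma 4.** *There is a mixture $\bar\Theta$ in the slice, computable to $O(b)$ digits in polynomial time, with the following properties. Let $\mathcal O=\{g_\omega\bar\Theta\}$ and $\mathcal U=\{\operatorname{dist}(\Theta,\mathcal O)\le D^{-3}\}$.*

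*(1) On $\mathcal U$, $L_0(\Theta)\le L_0(\bar\Theta)-c\operatorname{dist}(\Theta,\mathcal O)^2$.*

*(2) The Fourier coefficients $\hat F_e(\nu)$ of $F_e(\cdot\,;\bar\Theta)$ satisfy $|\hat F_e(\nu)|\ge c$ for $\nu\in\mathcal N$.*

*(3) In the symmetric model, $L_0(\Theta)\le L_0(\bar\Theta)-cD^{-6}$ if $\Theta\notin\mathcal U$ and $\|\Theta\|\le16S$.*

*Proof.* On a ball of constant radius about $\Theta^*$ in the slice, $\sum_i\ell_i$ is strongly concave with a constant modulus and has its maximum at $\Theta^*$. Each $F_e$ is a log-sum-exp of linear functions of $\Theta$ of norm $O(D^2)$. The link term of (10) therefore has gradient $O(D^{-5})$ and Hessian $O(D^{-3})$.

So $L_0$ is strongly concave on that ball, with a maximizer $\bar\Theta=\Theta^*+O(D^{-5})$. This proves (2). In the full model, stationarity under adding a common constant to all $P_{ik}$ shows that $\bar\Theta$ has total mass $S$.

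The group moves every point of $\mathcal U$ into that ball of the slice. Invariance and strong concavity give (1).

In (3), the link term is nonnegative and $O(\kappa q^2)=O(D^{-7})$. Outside $\mathcal U$, the sum $\sum_i\lambda(\|\Theta_i\|)$ is at least $cD^{-6}$ below its maximum. This gives (3).

To compute $\bar\Theta$, first compute one block of $\Theta^*$, which is a fixed problem. Then use gradient ascent on the slice, which converges linearly with a constant ratio. The integrals are evaluated by the quadrature described next. ∎

### 4.5. The finite sample

Write $f_e=\sum_{\nu\in\mathcal N}\hat f_e(\nu)e^{\mathrm i\nu\cdot\vartheta}$, and define the real vector field

$$\xi_e(\vartheta)=\sum_{\nu\in\mathcal N}\frac{\mathrm i\nu\,\hat f_e(\nu)}{\kappa\|\nu\|^2\hat F_e(-\nu)}\,e^{\mathrm i\nu\cdot\vartheta}.$$

Put $L_1(\Theta)=\kappa\sum_e\langle\xi_e\cdot\nabla_\vartheta F_e(\cdot\,;\Theta)\rangle$. On $\mathcal U$, this function and its first two derivatives are bounded by $G$. By (11),

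$$L_1(g_\omega\bar\Theta)=f(\omega)+\mathrm{const}.\tag{12}$$

Every cluster is an equal-weight mixture of a bounded number of tori, each parametrized by at most 12 angles. Here the origin counts as a circle of radius zero. We build the sample in four steps.

1. Replace each angle, in the clusters and in the links, by a uniform grid of $T$ values, where $4\mid T$.
2. Move each link point $x_e(\vartheta)$ to $x_e(\vartheta+\gamma\xi_e(\vartheta))$.
3. Repeat points so that each cluster has $N_0$ of them and each link has $\kappa N_0$. Thus $N=SN_0$.
4. Round all coordinates to within $\gamma^3$.

Let $\Theta^{(0)}$ be $g_{\omega^0}\bar\Theta$, rounded to within $\gamma^3$ to a mixture with rational parameters. Let $\varepsilon=\gamma^2$.

On mixtures, $l/N_0$ agrees up to a constant with

$$L=\frac1{N_0}\sum_t\log\cosh(\Theta^Tx^{(t)})-\frac{\|\Theta\|^2}8\qquad\text{or}\qquad L=\frac1{N_0}\sum_t\log\sum_ip_i(x^{(t)})-\sum_i\int p_i,$$

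according to the model. We claim that, for a suitable polynomial $T$,

$$L=L_0+\gamma L_1+O(G\gamma^2)\quad\text{in }C^1(\mathcal U).\tag{13}$$

In the symmetric model the same holds on the ball $\|\Theta\|\le16S$, where also $|L_1|\le G$. There are three sources of error.

*Distant components.* In the full model, (10) keeps only $p_i$ on cluster $i$ and only $p_i+p_j$ on the link $\{i,j\}$. For $\Theta\in\mathcal U$, each exponent differs at every sample by $O(D^{-3}D^2)$ from its value at a rotated base point. By the separation of the centers, the omitted terms and their gradients are $O(Ge^{-cb^2})$.

*Displacement and rounding.* Taylor's formula gives the grid average of the integrand of $\gamma L_1$, with remainder $O(G\gamma^2)$ in $C^1$.

*Quadrature.* On each torus, every exponent is a trigonometric polynomial of degree at most two with polynomially bounded coefficients. On a complex strip of width $1/\mathrm{poly}(s,b)$, its imaginary part is at most 1 in absolute value. There each sum of exponentials has real part at least $\cos1$ times the sum of their moduli. The integrands and their gradients in $\Theta$ are thus holomorphic and bounded by $G$ on the strip, so their Fourier coefficients decay exponentially. The error of the grid is the sum of the coefficients at nonzero frequencies divisible by $T$, which is at most $Ge^{-T/\mathrm{poly}(s,b)}$.

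This proves (13). The whole instance is constructed in polynomial time, and $N\ge D^8$ gives the size bounds stated in Section 2.

**Lemma 5.** *The hill is a compact subset of $\mathcal U$. Let $\Theta$ be a point of the hill or, in the symmetric model, any point with $l(\Theta)\ge l(\Theta^{(0)})$. Then $\Theta\in\mathcal U$ and $y(\omega(\Theta))\in Z$. If also $\|M(\Theta)-\Theta\|\le2\varepsilon$ in the original parameters, then $y(\omega(\Theta))$ is within $1/10$ of a sink.*

*Proof.* Suppose that $\Theta\in\mathcal U$ and $L(\Theta)\ge L(\Theta^{(0)})$. Lemma 4(1) and (13) give

$$\operatorname{dist}(\Theta,\mathcal O)\le G\sqrt\gamma .\tag{14}$$

The hill therefore does not meet the boundary of $\mathcal U$. Hence it lies in $\mathcal U$ and is compact.

In the symmetric model, Lemma 4(3) and (13) exclude the rest of the ball $\|\Theta\|\le16S$. Outside that ball, $L\le2S\|\Theta\|-\|\Theta\|^2/8<0<L(\Theta^{(0)})$. So the entire upper level set lies in $\mathcal U$.

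Write $\omega=\omega(\Theta)$. Since $L_0(\Theta)\le L_0(\bar\Theta)$, equations (12)–(14) give

$$0\le L(\Theta)-L(\Theta^{(0)})\le\gamma\left(f(\omega)-f(\omega^0)+G\sqrt\gamma\right).$$

Thus $f(\omega)\ge-\frac34$, and Lemma 2(1) applies.

Now let the EM step be at most $2\varepsilon$. In the symmetric model, $\nabla l=N(M(\theta)-\theta)$. In the full model, the derivative of $L$ when $Q$ is added to the exponent of one component is

$$S\left(\alpha^+\,\mathbb E_{m^+,\Sigma^+}Q-\alpha\,\mathbb E_{m,\Sigma}Q\right).$$

In both cases $\|\nabla L(\Theta)\|\le G\gamma^2$.

Differentiate $L$ at $\Theta$ along the $i$th rotation of the group. The invariant term $L_0$ contributes exactly zero. By (12)–(14), the derivative is $\gamma(\partial_if(\omega)+O(G\sqrt\gamma))$. Hence $\|\nabla f(\omega)\|\le G\sqrt\gamma\le\delta$, and Lemma 2(2) applies. ∎

A rough description of such a point determines each angle $\omega_i$ to within $O(c_0)$. In the symmetric model, the posteriors of the two samples of cluster $i$ at angles $0$ and $\pi/2$ determine $\Theta_i$, whose length is close to $r^*$. In the full model, $\omega_i$ is an eigenvector direction of a $2\times2$ block of an inverse covariance matrix. The covariance eigenvalues lie between fixed positive constants, and the two eigenvalues of the block are separated by a constant. For small $c_0$, rounding $\cos^2\omega_1,\dots,\cos^2\omega_n$ therefore recovers the sink in polynomial time.

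### 4.6. Completion of the proofs

*Proof of Theorem 1.* By Lemma 5, a rough description of any solution yields a locally optimal cut. Hardness follows from (F1).

Conversely, we reduce the task to a PLS problem. Take a grid of polynomial bit length in the ball of radius $1+\max_t\|x^{(t)}\|$. In polynomial time one can compute a grid point $\tilde M(\theta)$ within $\varepsilon/8$ of $M(\theta)$, and a value $\tilde l(\theta)$ of fixed precision within $\varepsilon^2/100$ of $l(\theta)/N$.

The states are $\theta^{(0)}$ and the grid points with $\tilde l\ge\tilde l(\theta^{(0)})+\varepsilon^2/10$. All of them satisfy $l\ge l(\theta^{(0)})$. Move from $\theta$ to $\tilde M(\theta)$ whenever their distance exceeds $3\varepsilon/4$. By (2), such a move raises $l/N$ by at least $3\varepsilon^2/16$. It therefore raises $\tilde l$ by more than $\varepsilon^2/10$ and ends at a state. A state with no move satisfies (3). ∎

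*Proof of Theorem 2.* By Lemma 5, the continuous map $\Theta\mapsto y(\omega(\Theta))$ sends the hill to a connected subset of $Z$ containing a point close to $u^0$. Disjoint faces of the cube are at distance 1, so distinct trees of $\mathcal F$ are at distance 1. By Lemma 1, the image stays within $1/10$ of the tree of $u^0$.

The only sink of that tree is the cut at which the flip algorithm stops. A rough description of any solution on the hill reveals this cut, and (F2) applies. The limit points of EM and VEM are such solutions, as shown in Section 2. ∎

*Proof of Theorem 3.* Apply the construction to the inputs of (F3). The hill lies in $\mathcal U$, whose mixtures form a set of diameter $O(\sqrt q)\le N$ in the original parameters. This is (1).

A path in the hill from $\Theta^{(0)}$ to a solution maps to a path that stays within $1/10$ of the tree of $u^0$. The image starts near $u^0$ and ends near the sink.

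Cut the tree at the midpoint of any edge used by the flip algorithm from $u^0$. The two closed pieces have $1/10$-neighbourhoods that meet only within $1/10$ of that midpoint. So the image passes within $1/10$ of each of at least $2^{s^{c'}}$ midpoints. Distinct midpoints are at distance at least $\frac12$. The image therefore has length at least $\frac3{10}(2^{s^{c'}}-1)$.

On the hill, the map from the original parameters to $y$ is locally Lipschitz with constant $O(\sqrt q)$. Since $N$ is polynomial in $s$, this gives (2) for a suitable $c>0$. Part (3) follows from (1) and (2). ∎

## 5. Conclusion

Already for two symmetric Gaussians, reaching an approximate EM fixed point without losing likelihood is as hard as any polynomial local search problem. Unless all such problems are easy, no modification of EM can do it in time polynomial in the data size and $\log(1/\varepsilon)$. With all parameters unknown, the limit points of EM and VEM are PSPACE-hard to approximate in dimension 24. Momentum and quasi-Newton steps that remain on the hill can need exponentially many iterations.

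For the full model, the theorems do not cover methods that jump to another hill. They also do not address the case where both $K$ and $d$ are fixed, or samples perturbed by random noise.
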